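# Which entropy makes randomized activation learn? A critical index and the price of delay in irreversible reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Luo and Yu explore in an irreversible reinsurance problem by activating the current reflecting barrier at a random time. That time is chosen through an entropy reward whose form is left free. We ask which entropies make this device learn, and how much is lost by exploring only through delay. We study episodic maximum-likelihood learning over a finite family of state-dependent drifts, each with a regular optimal barrier above the initial state.

Suppose two drifts with different barriers agree up to a level beyond the lower barrier. With deterministic non-increasing temperatures, the best order of regret for Tsallis entropy of index $\alpha$ is $\log N$ if $\alpha<1/3$, $(\log N)^2$ if $\alpha=1/3$, and $N^{(3\alpha-1)/2}$ if $1/3<\alpha<1$. For Shannon and cumulative residual entropy it is $N/(\log N)^{3/2}$.

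When the true drift is constant and exploration is needed, a tailored entropy with an on–off temperature comes asymptotically within a factor $\Lambda+\varepsilon$ of every consistent learner. The constant $\Lambda$ is explicit and sharp. It is at least $9/4$, and it is at most $e$ when the drift is non-positive.

## 1 Introduction

Entropy regularization has been a standard way to induce exploration in continuous-time reinforcement learning since Wang et al. (2020). For irreversible decisions, what is randomized is a time rather than an action. Dianetti et al. (2024, 2026) reward the cumulative residual entropy of a randomized stopping time and solve the resulting finite-fuel problem.

Liang et al. (2025) carry this idea to singular control. Their insurer stays inactive until a random activation time and then follows the reinsurance law she currently believes to be optimal. If $\eta_t$ is the conditional probability of having activated by time $t$, she is rewarded at rate $\lambda\mathcal E(\eta_t)$. The function $\mathcal E$ is unspecified, and the evidence that the device helps is numerical. Luo and Yu (2026) still describe the design of an entropy regularization for singular control as open.

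Regret bounds are available for other ways of learning to reflect. Christensen et al. (2024) observe that a greedy barrier conceals the drift beyond it. They insert exploration periods and obtain regret $O(T^{2/3}\sqrt{\log T})$ in a nonparametric ergodic model. Pang et al. (2026) treat constant coefficients, for which the controlled path remains informative. In finite bandits, Cesa-Bianchi et al. (2017) show that Boltzmann exploration with monotone temperatures is suboptimal, and Zimmert and Seldin (2021) obtain optimal rates from Tsallis entropy of index $1/2$. We know of no regret analysis of randomized activation.

We therefore ask: *which entropies make randomized activation learn, and how does the best one compare with unrestricted exploration?* If all candidate drifts are constant, every policy yields the same information. We accordingly let the insurer consider a finite family of state-dependent drifts, each with a regular optimal barrier above the initial state, and estimate the drift by maximum likelihood. There are three contributions in this setting.

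First, we solve the entropy regularized problem for every concave $\mathcal E$ (Theorem 3.1). The minimizer is a time-consistent function of the running maximum. This step adapts the link with optimal stopping used by Dianetti et al. (2024). We minimize the objective (2.3) of Liang et al. (2025) itself. It differs from their two-stage reformulation (Remark 1), and we make no claim about their actor-critic algorithm.

Second, we find the exact order of regret under deterministic annealing, when one drift is strictly hidden behind the barrier of another (Theorem 5.1). Logarithmic regret is possible exactly for Tsallis indices below $1/3$. Index $1/2$ gives $N^{1/4}$, and Shannon and cumulative residual entropy give almost linear regret. The threshold comes from smooth fit. A typical delayed activation overshoots the barrier by order $\sqrt\lambda$ and costs order $\lambda^{3/2}$, while an informative overshoot has probability of order $\lambda^{1/(1-\alpha)}$. The two exponents agree at $\alpha=1/3$.

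Third, for a constant true drift we determine the worst-case factor lost by exploring only through delay (Theorem 6.1). The competitor may use arbitrary singular controls. For non-positive drift the factor lies between $9/4$ and $e$. The statement is similar in kind to the factor two lost by explore-then-commit strategies in Garivier et al. (2016). Its statistical part follows Lai and Robbins (1985) and Graves and Lai (1997). The new part is a sharp comparison of occupation measures.

Section 2 sets up the model and Section 3 solves the regularized problem. Section 4 gives the information estimates. Sections 5 and 6 contain the two main theorems.

## 2 Irreversible Reinsurance and the Learning Problem

### 2.1 The control problem

Fix known constants $\sigma,\beta,a,c>0$ and $x_0\in\mathbb R$. For a bounded Lipschitz drift $\mu$, the risk exposure and the cost are
$$dX_t=\mu(X_t)\,dt+\sigma\,dB_t-d\xi_t,\qquad X_{0-}=x_0,$$
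$$J(\pi)=\mathbb E\Big[\int_0^\infty e^{-\beta t}e^{aX_t}dt+c\int_{[0,\infty)}e^{-\beta t}d\xi_t\Big].$$
A *policy* $\pi$ specifies a non-decreasing càdlàg $\xi$, with $\xi_{0-}=0$, as a non-anticipative function of $W=X+\xi$ and an independent uniform variable $Z$. By Girsanov's theorem it determines a unique law under each drift.

Write $\mathcal L=\frac12\sigma^2\partial_x^2+\mu\partial_x$. Let $X^0$ be the uncontrolled process, $M_t=\max_{s\le t}X^0_s$ and $T_D=\inf\{t:X^0_t\ge D\}$. The occupation measure $m$ and the reinsurance measure $\nu$ of a policy are given by
$$\int f\,dm=\mathbb E\int_0^\infty e^{-\beta t}f(X_t)\,dt,$$
$$\int f\,d\nu=\mathbb E\Big[\int_0^\infty e^{-\beta t}f(X_t)\,d\xi^c_t+\sum_{t\ge0}e^{-\beta t}\int_{X_t}^{X_{t-}}f(x)\,dx\Big].$$
We have $X\le W$ and $\mathbb E\max_{s\le t}|W_s|=O(1+t)$. Hence Itô's formula gives
$$f(x_0)=\int(\beta-\mathcal L)f\,dm+\int f'\,d\nu \tag{2.1}$$
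whenever $f\in C^2$, $|f|+|\mathcal Lf|\le C(1+x^+)$, and $f'$ is bounded and either non-negative or $\nu$-integrable.

**Definition 2.1** (Regular drift). The drift $\mu$ is *regular* if there are $\hat x>x_0$ and a non-negative $\Phi\in C^2(\mathbb R)$ such that:

(a) $0<\Phi'<c$ on $(-\infty,\hat x)$ and $\Phi'=c$ on $[\hat x,\infty)$;

(b) $I:=e^{ax}+(\mathcal L-\beta)\Phi$ vanishes on $(-\infty,\hat x]$, and is $C^1$ with $I'>0$ on $[\hat x,\infty)$.

For a regular drift, (2.1) expresses the regret of any policy as
$$R(\pi):=J(\pi)-\Phi(x_0)=\int I\,dm+\int(c-\Phi')\,d\nu\in[0,\infty]. \tag{2.2}$$
Thus reflection at $\hat x$ is optimal, and reflection at any other level above $x_0$ has positive regret.

The model of Liang et al. (2025) has constant $\mu$. Let $b>0>-k$ be the roots of $\frac12\sigma^2r^2+\mu r=\beta$, and set
$$e^{a\hat x}=\frac{\beta c(a+k)}{ak},\qquad \Phi'(x)=c\,\frac{be^{a(x-\hat x)}-ae^{b(x-\hat x)}}{b-a}\quad(x\le\hat x). \tag{2.3}$$
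Here $\Phi(-\infty)=0$, $\Phi'=c$ above $\hat x$, and the limit is taken if $a=b$. Differentiation shows that $I=0$ below $\hat x$ and $I(x)=e^{ax}-e^{a\hat x}-\beta c(x-\hat x)$ above it. So a constant drift is regular whenever $x_0<\hat x$, as in their numerical example. We do not need their growth condition, which reads $a<b$.

### 2.2 Episodes and hidden drifts

Let $\{\mu_i\}_{i\in\mathcal M}$ be a finite family of distinct regular drifts. A subscript $i$ refers to model $i$. Episode $n$ starts at $x_0$ and is observed until an independent exponential time $\zeta_n$ of rate $\beta$, so that $J$ is its expected undiscounted cost.

A *learner* chooses the policy $\pi_n$ from the previous episodes, including their variables $Z$. Its regret is
$$\mathcal R_i(N)=\mathbb E_i\sum_{n\le N}R_i(\pi_n).$$
It is *consistent* if $\mathcal R_i(N)=O(N^\theta)$ for all $i$ and all $\theta>0$. The constants in $\lesssim$ and $\asymp$ may depend on the model parameters, the family, the entropy and an upper bound for the temperature.

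**Definition 2.2** (Hidden drift). Model $j$ is *hidden behind* $i$ if $\hat x_j\ne\hat x_i$ and $\mu_j=\mu_i$ on $(-\infty,\hat x_i]$. It is *strictly hidden* if, in addition, the drifts agree on $(-\infty,x_*]$ for some $x_*>\hat x_i$.

**Lemma 2.3.** *If $j$ is hidden behind $i$, then $\Phi_j(x_0)<\Phi_i(x_0)$ and $\hat x_j>\hat x_i$.*

*Proof.* Reflection at $\hat x_i$ costs $\Phi_i(x_0)$ in both models and is not optimal in model $j$. This gives the first inequality. If $\hat x_j<\hat x_i$, then $i$ is also hidden behind $j$, which gives the opposite inequality. ∎

**Lemma 2.4.** *Let $\mu$ be a regular constant drift and let $\hat x_1>\hat x$. Some regular drift $\mu_1$ with barrier $\hat x_1$ is strictly hidden behind $\mu$.*

*Proof.* Let $\tilde\Phi$ be the analytic continuation of $\Phi|_{(-\infty,\hat x]}$. By (2.3), $\tilde\Phi'\le c$ everywhere, and $e^{-bx}\tilde\Phi'(x)$ is decreasing and positive at $\hat x$. Take $x_*\in(\hat x,\hat x_1)$ close to $\hat x$, and then $\varepsilon>0$ small. On $(-\infty,x_*]$ the function $\Phi_1=\tilde\Phi-\varepsilon e^{bx}$ satisfies $0<\Phi_1'<c$ and $\Phi_1(-\infty)=0$.

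Extend $\Phi_1$ to any smooth function with $0<\Phi_1'<c$ below $\hat x_1$ and $\Phi_1'=c$ from $\hat x_1$ on. Put
$$\mu_1=\frac{\beta\Phi_1-e^{ax}-\frac12\sigma^2\Phi_1''}{\Phi_1'}\quad\text{on }(-\infty,\hat x_1], \tag{2.4}$$
and keep $\mu_1$ constant afterwards. Then $\mu_1$ is bounded and Lipschitz, and equals $\mu$ on $(-\infty,x_*]$. Moreover, $I_1=0$ up to $\hat x_1$, and $I_1'=ae^{ax}-\beta c>0$ on $[\hat x_1,\infty)$. ∎

## 3 Optimal Activation in the Entropy Regularized Problem

An *entropy* is a continuous concave function $\mathcal E$ on $[0,1]$. Define
$$\kappa(y)=-\mathcal E'(1-y),\qquad F(s)=\operatorname{Leb}\{y\in(0,1):\kappa(y)>s\},\qquad F(\infty)=0.$$
We take $\kappa$ right-continuous. It is non-increasing and integrable, so $sF(s)$ is bounded for $s\ge0$.

Let $\eta$ be a non-decreasing càdlàg process in $[0,1]$, adapted to $B$, and let $\tau^\eta=\inf\{t:\eta_t\ge Z\}$. Following (2.3) of Liang et al. (2025), we minimize
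$$J(\pi)-\lambda\,\mathbb E\int_0^\infty e^{-\beta t}\mathcal E(\eta_t)\,dt \tag{3.1}$$
over $\eta$ and over controls that vanish before $\tau^\eta$.

Let $\psi$ be the increasing positive solution of $\mathcal L\psi=\beta\psi$, so that $\mathbb E_xe^{-\beta T_D}=\psi(x)/\psi(D)$ for $x\le D$. Set $b=\psi'/\psi$ and $k=2\beta/(\sigma^2b)$. For constant drift these agree with the earlier notation. Comparison with the constant drifts $\pm\|\mu\|_\infty$ bounds $b$ and $k$ between positive constants. The Riccati equation $\frac12\sigma^2(b'+b^2)+\mu b=\beta$ gives
$$\beta-\mathcal L=\beta(1+k^{-1}\partial_x)(1-b^{-1}\partial_x). \tag{3.2}$$

Define $G$ by $G=0$ on $(-\infty,\hat x]$ and $G'=k(I-G)$. This is an index of Gittins type; compare Karatzas (1984). For $x>\hat x$,
$$G(x)=\int_{\hat x}^xI(u)k(u)e^{-\int_u^xk}\,du .$$
Since $I$ is increasing, $0<G<I$ and $G'>0$ on $(\hat x,\infty)$. Also $G(x)\asymp(x-\hat x)^2$ as $x\downarrow\hat x$, and $G(x)\asymp e^{ax}$ as $x\to\infty$. Let $G^{-1}:[0,\infty)\to[\hat x,\infty)$ be the inverse.

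**Theorem 3.1.** *For a regular drift, any entropy and any $\lambda>0$, the objective (3.1) is minimized by reflecting at $\hat x$ after activation, with*
$$1-\eta_t=F\big(G(M_t)/\lambda\big). \tag{3.3}$$
*From any initial state and any initial activated fraction $z$, the process $z\vee\eta_t$ is optimal. For constant drift,*
$$G(\hat x+s)=\frac{\beta c}{a}\,(e^{as}-1-as),\qquad s\ge0.$$

*Proof.* **Step 1: A family of stopping problems.** For $\theta\ge0$ and $D\ge\hat x$, put
$$v(x)=\frac1\beta\int_x^D(G(u)-\theta)\,b(u)\frac{\psi(x)}{\psi(u)}\,du,\qquad x\le D.$$
Then $v$ and $v'$ are bounded, $v(D)=0$, and $\beta(v-v'/b)=G-\theta$. By (3.2), $(\beta-\mathcal L)v=I-\theta$. Therefore
$$v(x)=\mathbb E_x\int_0^{T_D}e^{-\beta t}\big(I(X^0_t)-\theta\big)\,dt. \tag{3.4}$$
Now take $D=G^{-1}(\theta)$ and extend $v$ by zero. The extension is $C^1$ and non-positive. It satisfies $(\beta-\mathcal L)v\le I-\theta$ away from $D$, because $I\ge G$. Itô's formula shows that $T_D$ minimizes the expectation in (3.4) among all stopping times. For $\theta\le0$, immediate stopping is optimal.

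**Step 2: Decomposition into layers.** By (2.2),
$$J(\pi)\ge\Phi(x_0)+\int_0^\infty e^{-\beta t}\,\mathbb E\big[I(X_t^0)(1-\eta_t)\big]\,dt, \tag{3.5}$$
with equality if reflection at $\hat x$ follows activation. Let $\tau_y=\inf\{t:\eta_t\ge1-y\}$, so that $t<\tau_y$ exactly when $y<1-\eta_t$. By Fubini's theorem, the resulting lower bound for (3.1) equals
$$\Phi(x_0)-\frac{\lambda\mathcal E(1)}\beta+\int_0^1\mathbb E\int_0^{\tau_y}e^{-\beta t}\big(I(X^0_t)-\lambda\kappa(y)\big)\,dt\,dy .$$
Under (3.3), $\tau_y=0$ if $\kappa(y)\le0$, and $\tau_y=T_{G^{-1}(\lambda\kappa(y))}$ otherwise. By Step 1, every layer is minimized. From an initial fraction $z$, the same argument applies to the layers $y<1-z$. The formula for constant drift is checked by substitution in $G'=k(I-G)$. ∎

**Remark 1.** The two-stage objective (4.1) of Liang et al. (2025) is obtained from (3.5) by replacing $\mathbb E[I(X^0_t)(1-\eta_t)]$ with $\mathbb E[I(X^0_t)]\,\mathbb E[1-\eta_t]$. The two agree for deterministic $\eta$, but not in general. Activation at $T_{\hat x}$ makes the first zero and the second positive. The time-inconsistency studied there belongs to the second objective.

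As a policy, (3.3) draws a threshold $D=G^{-1}(\lambda\kappa(1-Z)^+)$, waits until $T_D$, and then reflects at $\hat x$. We write $\pi^{j,\lambda}$ for this policy computed in model $j$. In particular, $\pi^{j,0}$ is reflection at $\hat x_j$.

By (3.4) with $\theta=0$, a fixed threshold $D\ge\hat x$ has regret
$$A(D)=\frac1\beta\int_{\hat x}^DG(u)\,b(u)\frac{\psi(x_0)}{\psi(u)}\,du. \tag{3.6}$$
Hence $A\le G/\beta$, and
$$\min\{1,G(D)^{3/2}\}\asymp\min\{1,(D-\hat x)^3\}\lesssim A(D)\lesssim\min\{G(D),G(D)^{3/2}\}. \tag{3.7}$$

**Lemma 3.2.** *Fix $\bar\lambda<\infty$. For all $i,j\in\mathcal M$ and $0\le\lambda\le\bar\lambda$,*
$$\int_0^1\min\{1,(\lambda\kappa^+)^{3/2}\}\,dy\lesssim R_i(\pi^{j,\lambda})\lesssim1,$$
$$R_i(\pi^{i,\lambda})\lesssim\int_0^1\min\{\lambda\kappa^+,(\lambda\kappa^+)^{3/2}\}\,dy.$$

*Proof.* The last bound follows by averaging (3.7) over $D$.

For the lower bound, suppose first that $\hat x_j\ge\hat x_i$. Given $D$, the regret is at least $A_i(D)\gtrsim\min\{1,(D-\hat x_j)^3\}$, and we apply (3.7) in model $j$. Suppose next that $\hat x_j<\hat x_i$. With probability at least $1/2$ we have $D\le G_j^{-1}(\bar\lambda\kappa(1/2)^+)$. Hence $\nu(\{\hat x_j\})\gtrsim1$. Since $\Phi_i'(\hat x_j)<c$, (2.2) gives $R_i\gtrsim1$.

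It remains to bound the cost. Before activation, the expected running cost at time $t$ is at most $\mathbb E_i[e^{aM_t}\mathbf 1_{\{D\ge M_t\}}]$. This is bounded, because $D$ is independent of $M$ and $\mathbb Ee^{aD}\lesssim1+\mathbb EG_j(D)\lesssim1$. After activation, $X\le\hat x_j$. Finally, $\xi_t\le(\max_{s\le t}W_s-\hat x_j)^+$, which has mean $O(1+t)$. ∎

## 4 Information and the Need for Exploration

**Definition 4.1** (Activation learners). Let $j_n$ maximize the likelihood of the first $n-1$ episodes, with ties broken arbitrarily. An *activation learner* stays inactive in episode $n$ until some randomized stopping time and then reflects at $\hat x_{j_n}$. It is an *$\mathcal E$-learner* if $\pi_n=\pi^{j_n,\lambda_n}$, where $\lambda_n\ge0$ may depend on the past. An $\mathcal E$-learner is *annealed* if $(\lambda_n)$ is deterministic and non-increasing, and *greedy* if $\lambda_n\equiv0$.

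Put $\delta=(\mu_j-\mu_i)/\sigma$. Under $\mathbb P_i$, the likelihood ratio of model $j$ to model $i$ in one episode is
$$L^{ij}=\exp\Big(\int_0^\zeta\delta(X_t)\,dB_t-\frac12\int_0^\zeta\delta(X_t)^2dt\Big).$$
Its logarithm has finite variance. Let $L_n^{ij}$ be the product over the first $n$ episodes, and define
$$K_{ij}(\pi)=\frac12\int\delta^2\,dm_i,\qquad h_{ij}(\pi)=1-\mathbb E_i\sqrt{L^{ij}},\qquad \mathcal K_{ij}(N)=\mathbb E_i\sum_{n\le N}K_{ij}(\pi_n).$$
Thus $K_{ij}$ and $\mathcal K_{ij}(N)$ are the relative entropies of one and of $N$ episodes. The quantity $K_{ij}$ is bounded uniformly over policies.

Suppose $D>x_0$ and the two drifts differ somewhere on $(-\infty,D]$. The likelihood ratio stopped at $\zeta\wedge T_D$ is then not constant. Since its square root is a supermartingale in time, there is $h_D>0$ such that
$$h_{ij}(\pi)\ge h_D\quad\text{for every }\pi\text{ that does not act before }T_D. \tag{4.1}$$

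**Lemma 4.2.** *For every learner and $j\ne i$,*
$$\mathbb E_i\sum_n\mathbf 1_{\{j_n=j\}}h_{ij}(\pi_n)\le1.$$
*For an activation learner, the number of episodes in which $\mu_{j_n}\not\equiv\mu_i$ on $(-\infty,\hat x_{j_n}]$ has finite $\mathbb P_i$-expectation. These include all episodes with $\hat x_{j_n}>\hat x_i$.*

*Proof.* Telescoping gives $\mathbb E_i\sum_n(L^{ij}_{n-1})^{1/2}h_{ij}(\pi_n)\le1$, and $j_n=j$ implies $L_{n-1}^{ij}\ge1$. The second claim follows from (4.1) with $D=\hat x_j$. The third follows from Lemma 2.3. ∎

**Lemma 4.3.** *Let $j$ be hidden behind $i$, and put $\Delta=\Phi_i(x_0)-\Phi_j(x_0)>0$. There is a constant $C$ such that every policy satisfies*
$$R_j(\pi)\ge\Delta-C\sqrt{K_{ij}(\pi)}. \tag{4.2}$$
*For every learner:*

*(i) if $\mathcal K_{ij}(N)$ is bounded, then $\liminf_N\mathcal R_j(N)/N>0$;*

*(ii) if $\mathcal R_j(N)=O(N^\theta)$ with $0<\theta<1$, then $\liminf_N\mathcal K_{ij}(N)/\log N\ge1-\theta$.*

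*Proof.* Let $f=|\mu_j-\mu_i|$. Applying (2.1) to $\Phi_i$ in model $j$ gives $J_j(\pi)\ge\Phi_i(x_0)-c\int f\,dm_j$. Since $\beta m$ is the law of $X_\zeta$, the inequalities of Pinsker and Cauchy–Schwarz yield
$$\int f\,dm_j\le\int f\,dm_i+\frac{\|f\|_\infty}{\beta}\sqrt{K_{ij}/2}\lesssim\sqrt{K_{ij}}.$$
This proves (4.2).

Choose $\varepsilon>0$ such that $K_{ij}\le\varepsilon$ implies $R_j\ge\Delta/2$. Let $E$ be the event that $K_{ij}(\pi_n)>\varepsilon$ in at least half of the first $N$ episodes. Markov's inequality and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) give, respectively,
$$\frac{2\mathcal K_{ij}(N)}{\varepsilon N}+\frac{4\mathcal R_j(N)}{\Delta N}\ \ge\ \mathbb P_i(E)+\mathbb P_j(E^c)\ \ge\ \frac12e^{-\mathcal K_{ij}(N)}.$$
Both assertions follow. ∎

**Proposition 4.4.** *If no model is hidden behind another, the greedy learner has bounded regret in every model. If $j$ is hidden behind some $i$, it has linear regret in model $j$.*

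*Proof.* In the first case, every episode with a wrong barrier is counted in Lemma 4.2. In the second, $K_{ij}(\pi_n)=0$ whenever $\hat x_{j_n}\le\hat x_i$. Hence $\mathcal K_{ij}$ is bounded by Lemma 4.2, and Lemma 4.3(i) applies. ∎

## 5 Regret under Temperature Annealing

An entropy has *index* $\alpha\in(0,1)$ if $\kappa(y)\asymp y^{\alpha-1}$ as $y\downarrow0$. The Tsallis entropy $(z^\alpha+(1-z)^\alpha-1)/(1-\alpha)$ is an example. It has *index* $1$ if $\kappa(y)\asymp\log(1/y)$. This covers the binary Shannon entropy and the cumulative residual entropy $-(1-z)\log(1-z)$. Define
$$r_\alpha(N)=\begin{cases}\log N,&0<\alpha<1/3,\\ (\log N)^2,&\alpha=1/3,\\ N^{(3\alpha-1)/2},&1/3<\alpha<1,\\ N/(\log N)^{3/2},&\alpha=1.\end{cases}$$

**Theorem 5.1** (The critical index). *Let $\mathcal M$ be a finite family of regular drifts and let $\mathcal E$ have index $\alpha\in(0,1]$.*

*(i) Take $\lambda_n=\lambda_0n^{\alpha-1}$ if $\alpha<1$, and $\lambda_n=\lambda_0/\log(n+1)$ if $\alpha=1$. For sufficiently large $\lambda_0$, the $\mathcal E$-learner has $\max_i\mathcal R_i(N)=O(r_\alpha(N))$.*

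*(ii) If some model is strictly hidden behind another, every annealed $\mathcal E$-learner satisfies*
$$\limsup_{N\to\infty}\frac{\max_i\mathcal R_i(N)}{r_\alpha(N)}>0.$$

*Proof.* **Step 1: The cost of one episode.** Set $\rho(0)=0$ and, for $\lambda>0$,
$$\rho(\lambda)=\begin{cases}\lambda^{1/(1-\alpha)},&\alpha<1/3,\\ \lambda^{3/2}\log(2+1/\lambda),&\alpha=1/3,\\ \lambda^{3/2},&\alpha>1/3.\end{cases}$$
For $\alpha<1$ and small $\lambda$, split the two integrals of Lemma 3.2 at $y_\lambda=\lambda^{1/(1-\alpha)}$. Both are of order
$$y_\lambda+\lambda^{3/2}\int_{y_\lambda}^1y^{-3(1-\alpha)/2}\,dy\asymp\rho(\lambda).$$
For $\alpha=1$, both are of order $\lambda^{3/2}$ because $\kappa^+\in L^{3/2}$. Thus, for bounded $\lambda$ and all $i,l\in\mathcal M$,
$$R_i(\pi^{i,\lambda})\asymp\rho(\lambda),\qquad \rho(\lambda)\lesssim R_i(\pi^{l,\lambda})\lesssim1. \tag{5.1}$$
We also note that, as $s\to\infty$, $F(s)\asymp s^{-1/(1-\alpha)}$ if $\alpha<1$, and $-\log F(s)\asymp s$ if $\alpha=1$.

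**Step 2: The upper bound.** Choose $D^*>\max_l\hat x_l$ such that any two drifts differ somewhere below $D^*$. Let $g^*=\max_lG_l(D^*)$. Conditioning on the threshold and using (4.1), we obtain $h^*>0$ with
$$h_{ij}(\pi^{l,\lambda})\ge h^*F(g^*/\lambda)\qquad\text{for all }l,\ \lambda>0\text{ and }i\ne j. \tag{5.2}$$
For large $\lambda_0$, the right side at $\lambda=\lambda_n$ is at least $2/n$ for all large $n$. Therefore
$$\mathbb P_i(j_{n+1}=j)\le\mathbb E_i\sqrt{L_n^{ij}}=O(n^{-2}),\qquad j\ne i.$$
By (5.1), $\mathcal R_i(N)\lesssim1+\sum_{n\le N}\rho(\lambda_n)=O(r_\alpha(N))$.

**Step 3: The lower bound.** Let $j$ be strictly hidden behind $i$, with agreement up to $x_*>\hat x_i$. Put $g_*=\min\{G_l(x_*):\hat x_l\le\hat x_i\}>0$. If $\hat x_{j_n}\le\hat x_i$, the exposure can exceed $x_*$ only when the threshold does. Hence
$$K_{ij}(\pi_n)\lesssim F(g_*/\lambda_n)+\mathbf 1_{\{\hat x_{j_n}>\hat x_i\}}. \tag{5.3}$$
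Lemma 4.2 and (5.1) now give
$$\mathcal K_{ij}(N)\lesssim1+\sum_{n\le N}F(g_*/\lambda_n),\qquad \mathcal R_i(N)\gtrsim\sum_{n\le N}\rho(\lambda_n). \tag{5.4}$$
Assume, for a contradiction, that $\mathcal R_i$ and $\mathcal R_j$ are both $o(r_\alpha(N))$.

Let $\alpha=1$. Lemma 4.3(i) forces $\sum_nF(g_*/\lambda_n)=\infty$, so $\limsup_N\lambda_N\log N>0$. By monotonicity, $\mathcal R_i(N)\gtrsim N\lambda_N^{3/2}$, a contradiction.

Let $\alpha<1$ and put $y_n=\lambda_n^{1/(1-\alpha)}$. By Lemma 4.3(ii) and (5.4),
$$\sum_{n\le N}y_n\gtrsim\log N\quad\text{for all large }N. \tag{5.5}$$
There are three cases.

- If $\alpha<1/3$, then $\rho(\lambda_n)=y_n$, and so $\mathcal R_i(N)\gtrsim\log N$.
- If $\alpha>1/3$, then (5.5) gives $\limsup_NNy_N>0$. Along a subsequence, $\mathcal R_i(N)\gtrsim N\lambda_N^{3/2}\gtrsim N^{(3\alpha-1)/2}$.
- If $\alpha=1/3$, then $Ny_N\lesssim\mathcal R_i(N)$, so $y_n\le n^{-1/2}$ eventually. Hence $\rho(\lambda_n)\gtrsim y_n\log n$ for large $n$, and $\sum_{n\le N}y_n\log n=o((\log N)^2)$. Summation by parts gives $\sum_{n\le N}y_n=o(\log N)$, contrary to (5.5).

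Each case is a contradiction. ∎

The next result covers entropies such as $z(1-z)$. It also shows that a data-dependent decreasing temperature cannot improve the polynomial exponent.

**Proposition 5.2.** *Suppose some model is strictly hidden behind another.*

*(i) If $\kappa(0+)<\infty$, every annealed $\mathcal E$-learner has linear regret in some model.*

*(ii) Let $\mathcal E$ have index $\alpha\in(1/3,1]$. If the temperatures are uniformly bounded and non-increasing, possibly depending on the data, then $\max_i\mathcal R_i(N)$ is not $O(N^\theta)$ for any $\theta<(3\alpha-1)/2$.*

*Proof.* Keep the notation of Step 3.

(i) If $\lambda_n\to0$ or $\kappa\le0$, then $F(g_*/\lambda_n)=0$ eventually. By (5.3) and Lemmas 4.2 and 4.3(i), the regret is linear in model $j$. Otherwise Lemma 3.2 gives linear regret in model $i$.

(ii) Suppose $\mathcal R_i(N)=O(N^\theta)$, and fix $\theta<\theta'<(3\alpha-1)/2$. By (5.1), $\mathbb E_i\lambda_N^{3/2}=O(N^{\theta-1})$. Borel–Cantelli along the powers of two, together with monotonicity, gives $\lambda_n^{3/2}=O(n^{\theta'-1})$ almost surely. By (5.3) and Lemma 4.2, $\sum_nK_{ij}(\pi_n)<\infty$ $\mathbb P_i$-a.s.

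The stochastic integrals in $\log L_n^{ij}$ are martingale differences with conditional variances $2K_{ij}(\pi_n)$. The subtracted terms are non-negative with conditional means $K_{ij}(\pi_n)$. Both series therefore converge, and $L^{ij}_\infty>0$ $\mathbb P_i$-a.s. The event $E=\{K_{ij}(\pi_n)\to0\}$ thus has $\mathbb P_j(E)\ge\mathbb E_i[L_\infty^{ij}\mathbf 1_E]>0$. By (4.2) and Fatou's lemma, the regret is linear in model $j$. ∎

## 6 On the Price of Exploring by Delay

We now allow non-monotone temperatures and compare activation with arbitrary learners. Model $0$ has a regular constant drift $\mu$, and we drop its subscript from $\hat x,I,G,A$. Put $\gamma=b+k$ and
$$S=A+\frac{A'}b,\qquad w(t)=\frac{\gamma}{b(1-e^{-\gamma t})},\qquad \Lambda=\sup_{\ell>\hat x}\ \inf_{D>\ell}\ \frac{w(D-\ell)A(D)}{S(\ell)}.$$
By (3.6),
$$A(\hat x+s)=\frac{bc}{a}\,e^{-b(\hat x-x_0)}\int_0^s(e^{au}-1-au)e^{-bu}\,du. \tag{6.1}$$
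Hence $\Lambda$ depends only on $a$, $b$ and $k$.

**Theorem 6.1** (The price of delay).

*(i) Let $\mathcal M$ be a finite family of regular drifts containing model $0$ and at least one model hidden behind it. For every $\varepsilon>0$ there are an entropy $\mathcal E$ and an $\mathcal E$-learner with temperatures in $\{0,1\}$ whose regret is $O(\log N)$ in every model and satisfies*
$$\limsup_{N\to\infty}\frac{\mathcal R_0(N)}{\mathcal R_0'(N)}\le\Lambda+\varepsilon$$
*for the regret $\mathcal R'$ of every consistent learner.*

*(ii) For every $\Lambda'<\Lambda$ there are a family of two regular drifts containing model $0$, and a consistent learner with regret $\mathcal R'$, such that every consistent activation learner satisfies*
$$\liminf_{N\to\infty}\frac{\mathcal R_0(N)}{\mathcal R_0'(N)}\ge\Lambda'.$$

*(iii) With $\omega=b/\gamma=\frac12\big(1-\mu/\sqrt{\mu^2+2\beta\sigma^2}\big)$,*
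$$\frac94\le\Lambda\le\Lambda^*:=\sup_{p>0}\frac{(1+p)^{1+p}}{p^p\,(p+\omega)}<\infty.$$
*The supremum of $\Lambda$ over $a>0$ equals $\Lambda^*$. Moreover, $\Lambda^*=e$ if $\mu\le0$, and $\Lambda^*>e$ if $\mu>0$.*

The proof needs a description of the attainable occupation measures and a rule for switching exploration on and off.

### 6.1 Occupation measures

The Green function of model $0$ is $g(y,x)=\frac2{\sigma^2\gamma}\min\{e^{-b(x-y)},e^{-k(y-x)}\}$. For $x>\hat x$ and $\ell,D\in(-\infty,\infty]$, set
$$p_\ell(x)=g(x_0,x)\Big(1+\frac kb\,e^{-\gamma(\ell-x)}\Big)\mathbf 1_{\{x<\ell\}},\qquad q_D(x)=g(x_0,x)\big(1-e^{-\gamma(D-x)}\big)^+.$$
The next lemma solves the linear relation (2.1) between $m$ and $\nu$. Such relations underlie the linear programming approach of Kurtz and Stockbridge (2001).

**Lemma 6.2.** *Consider the restriction of $m$ to $(\hat x,\infty)$ in model $0$.*

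*(i) For every policy it has density $\int p_\ell\,P(d\ell)$, for some probability measure $P$ on $(-\infty,\infty]$. Reflection at $\ell\ge\hat x$ gives $p_\ell$.*

*(ii) If the policy activates the barrier $\hat x$ at a randomized stopping time $\tau$, the density is $\int q_D\,Q(dD)$, for some probability measure $Q$ on $(-\infty,\infty]$. The choice $\tau=T_D$ with $D\ge\hat x$ gives $q_D$.*

*Proof.* Take $\psi(x)=e^{b(x-x_0)}$. For continuous $f$ with compact support in $(\hat x,\infty)$, let $u(y)=\int g(y,x)f(x)\,dx$. Then $(\beta-\mathcal L)u=f$, the functions $u$ and $u'$ are bounded, and $|u'|\le C\psi'$. The formula for $g$ gives
$$u(x_0)-\frac{u'(\ell)}{\psi'(\ell)}=\int fp_\ell\,dx,\qquad u(x_0)-\frac{u(D)}{\psi(D)}=\int fq_D\,dx.$$
At $\ell=D=\infty$, both integrals equal $u(x_0)$.

(i) Itô's formula for the non-negative function $\psi$, with localization, gives $\int\psi'\,d\nu\le1$. Let $P=\psi'\nu$, with the missing mass placed at $\infty$. By (2.1),
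$$\int f\,dm=u(x_0)-\int u'\,d\nu=\iint fp_\ell\,dx\,P(d\ell).$$
Under reflection at $\ell$, $\psi(X)$ is bounded, so no mass is missing and $P$ is concentrated at $\ell$.

(ii) Here $\int f\,dm=u(x_0)-\mathbb E[e^{-\beta\tau}u(X^0_\tau);\tau<\infty]$. Take
$$Q(dD)=\mathbb E\big[e^{-\beta\tau}\psi(X^0_\tau);\ \tau<\infty,\ X^0_\tau\in dD\big].$$
Its mass is at most one by optional stopping, and we place the rest at $\infty$. For $\tau=T_D$, it is the unit mass at $D$. ∎

For $\ell>\hat x$ we have $p_\ell=q_\ell+b^{-1}\partial_\ell q_\ell$ almost everywhere. Hence $A(D)=\int Iq_D\,dx$, and $S(\ell)=\int Ip_\ell\,dx$ is the regret of reflection at $\ell$. We use these integrals to define $A(\infty)=S(\infty)$. For $D>\ell$, the ratio $p_\ell/q_D$ increases on $(\hat x,\ell)$. Therefore
$$p_\ell\le w(D-\ell)\,q_D,\qquad\text{with equality as }x\uparrow\ell. \tag{6.2}$$

### 6.2 Switching exploration on and off

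Let $\mathcal H_i$ be the set of models hidden behind $i$, and let $t_n=\log n+2\log\log(n+2)$. The following rule is of the type used by Graves and Lai (1997).

**Lemma 6.3.** *For each $l\in\mathcal M$, let $\bar\pi^l$ have finite cost in all models and satisfy $h_{ij}(\bar\pi^l)>0$ for all $i\ne j$. In episode $n$, explore with $\bar\pi^{j_n}$ if $L_{n-1}^{j_nj}>e^{-t_n}$ for some $j\in\mathcal H_{j_n}$. Otherwise reflect at $\hat x_{j_n}$. Then*
$$\limsup_{N\to\infty}\frac{\mathcal R_i(N)}{\log N}\le\frac{R_i(\bar\pi^i)}{\min_{j\in\mathcal H_i}K_{ij}(\bar\pi^i)},$$
*where the right side is zero if $\mathcal H_i$ is empty.*

*Proof.* **Step 1: Episodes with $j_n=l\ne i$.** By Lemma 4.2, the exploring ones have finite expected number. By (4.1), so do those in which $\mu_l\not\equiv\mu_i$ on $(-\infty,\hat x_l]$. In any other such episode, either $\hat x_l=\hat x_i$ and there is no regret, or $i\in\mathcal H_l$ and $L_{n-1}^{il}\ge e^{t_n}$. The last event has probability at most $e^{-t_n}$, which is summable. Only finitely many policies are used, so these episodes contribute bounded regret.

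**Step 2: Episodes with $j_n=i$.** Only the exploring ones carry regret, so we may assume $\mathcal H_i\neq\emptyset$. Let $Y_N$ count them up to episode $N$, and draw their outcomes successively from a fixed i.i.d. sequence. For $j\in\mathcal H_i$, write
$$-\log L_n^{ij}=\Sigma^j_{Y_n}-\log U_n^j.$$
Here $\Sigma^j$ is a random walk whose steps have mean $K_{ij}(\bar\pi^i)$ and finite variance. The process $U^j$ is the product of the likelihood ratios of the other episodes, a non-negative martingale starting at one. By the maximal inequality, $V=\max_j\sup_{n\ge0}\log U_n^j$ is integrable.

If $Y_N>r$, then $\Sigma_r^j<t_N+V$ for some $j\in\mathcal H_i$. Hence, for $0<K'<\min_{j\in\mathcal H_i}K_{ij}(\bar\pi^i)$,
$$Y_N\le1+\frac{t_N+V}{K'}+\sum_{j\in\mathcal H_i}\sum_{r\ge1}\mathbf 1_{\{\Sigma_r^j<K'r\}}.$$
By Hsu and Robbins (1947), a random walk $\Sigma$ with finite variance satisfies $\sum_r\mathbb P(|\Sigma_r/r-\mathbb E\Sigma_1|>\varepsilon)<\infty$ for every $\varepsilon>0$. So the double sum has finite expectation. Take expectations, divide by $\log N$, and let $K'$ increase to the minimum. ∎

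### 6.3 Proof of Theorem 6.1

**Step 1: Proof of (iii).** The integral from zero of a log-concave function on $(0,\infty)$ is log-concave (Prékopa, 1973). Apply this first to $e^{au}-1$ and then to the integrand in (6.1). It follows that $A$ is log-concave on $(\hat x,\infty)$.

Fix $\ell>\hat x$ and put $p=A'(\ell)/(\gamma A(\ell))$. Then $A(\ell+t)\le A(\ell)e^{p\gamma t}$ and $S(\ell)=A(\ell)(1+p/\omega)$. Thus
$$\inf_{t>0}\frac{w(t)A(\ell+t)}{S(\ell)}\le\frac1{p+\omega}\inf_{t>0}\frac{e^{p\gamma t}}{1-e^{-\gamma t}}=\frac{(1+p)^{1+p}}{p^p(p+\omega)}=:\varphi(p).$$
Hence $\Lambda\le\Lambda^*$.

If $a>b$, then $A'/A$ decreases to $a-b$, so $A(\ell+t)\ge A(\ell)e^{(a-b)t}$. Letting $\ell\to\infty$ gives $\Lambda\ge\varphi((a-b)/\gamma)$. The supremum over $a$ is therefore $\Lambda^*$.

We have $\varphi(0+)=1/\omega$ and $\varphi(\infty)=e$, so $\Lambda^*$ is finite. Also
$$(\log\varphi)'(p)=\log(1+1/p)-\frac1{p+\omega}.$$
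If $\omega\ge1/2$, this is positive because $\log(1+1/p)>1/(p+\frac12)$, and so $\Lambda^*=e$. If $\omega<1/2$, it is negative for large $p$, and so $\Lambda^*>e$.

For the bound $9/4$, note that $A(\hat x+s)\sim C_0s^3$ and $S(\hat x+s)\sim3C_0s^2/b$ as $s\downarrow0$, for some $C_0>0$. Also $w(t)\ge\max\{1,1/(bt)\}$. Let $\ell=\hat x+s$ with $s\downarrow0$. For $t$ bounded away from zero, the ratio $w(t)A(\ell+t)/S(\ell)$ tends to infinity uniformly. For small $t$, it is at least $(1-o(1))(s+t)^3/(3s^2t)$. Since $(s+t)^3/(3s^2t)\ge9/4$, we obtain $\Lambda\ge9/4$.

**Step 2: A lower bound for all learners.** Define
$$K(\pi)=\min_{j\in\mathcal H_0}K_{0j}(\pi),\qquad C^*=\inf_{\pi:\,K(\pi)>0}\frac{R_0(\pi)}{K(\pi)}.$$
Reflection at a high level shows that $C^*<\infty$. For $j\in\mathcal H_0$, the function $\mu_j-\mu$ is bounded, Lipschitz and zero below $\hat x$. Hence $(\mu_j-\mu)^2\lesssim I$, and $C^*>0$.

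Take a consistent learner with regret $\mathcal R'$. Consider the policy that draws $n$ uniformly from $\{1,\dots,N\}$ and then draws $\pi_n$ from its law under $\mathbb P_0$. Applying the definition of $C^*$ to it gives $\mathcal R_0'(N)\ge C^*\min_{j\in\mathcal H_0}\mathcal K_{0j}(N)$. By Lemma 4.3(ii),
$$\liminf_N\mathcal R_0'(N)/\log N\ge C^*. \tag{6.3}$$

**Step 3: Replacing barriers by thresholds.** Fix $\varepsilon'>0$ and a policy $\pi$ with $R_0(\pi)<\infty$ and $K(\pi)>0$. Let $P$ be as in Lemma 6.2(i). For each $\ell\in(\hat x,\infty)$, choose measurably a rational $D(\ell)>\ell$ such that
$$w_\ell A(D(\ell))\le(\Lambda+\varepsilon')S(\ell),\qquad\text{where }w_\ell=w(D(\ell)-\ell).$$
Put $D(\infty)=\infty$ and $w_\infty=1$. Let $Q$ be the image of $w_\ell P(d\ell)$ on $(\hat x,\infty]$ under $D(\cdot)$. By (2.2) and (6.2),
$$\int A\,dQ\le(\Lambda+\varepsilon')R_0(\pi),\qquad \int q_D\,Q(dD)\ge\int p_\ell\,P(d\ell).$$
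In particular, $Q$ is finite away from $\hat x$.

Restrict $Q$ to $[\hat x+1/n,\infty]$ and replace $D$ by $D\wedge(\hat x+n)$. This does not increase $\int A\,dQ$, and the occupation densities increase to $\int q_D\,Q(dD)$ as $n\to\infty$. For $j\in\mathcal H_0$, $K_{0j}$ depends only on the occupation measure above $\hat x$. Normalizing $Q$ does not change the ratio $R_0/K$.

By monotone convergence and the choice of $\pi$, $\varepsilon'$ and $n$, there is therefore a compactly supported threshold law $Q$ on $(\hat x,\infty)$ whose ratio $R_0/K$ is less than $(\Lambda+\varepsilon)C^*$.

**Step 4: Choice of the entropy and proof of (i).** Mix into $Q$ a small amount of a law on $(\hat x,\infty)$ with unbounded support under which $G$ is integrable. Since $A\le G/\beta$, the strict inequality persists. Next give probability $1/2$ to the threshold $\hat x$, which leaves the ratio unchanged. Call the resulting threshold $D$.

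Let $\kappa_0$ be the non-increasing rearrangement of $G(D)$ on $(0,1)$. It is non-negative and integrable, and it vanishes on $(1/2,1)$. Then
$$\mathcal E(z)=\int_0^{\min\{z,1-z\}}\kappa_0(y)\,dy$$
is a symmetric entropy with $\kappa^+=\kappa_0$. So the threshold of $\pi^{0,1}$ has the law of $D$.

Since $F>0$ everywhere, Lemma 3.2 and (5.2) show that the policies $\bar\pi^l=\pi^{l,1}$ satisfy the assumptions of Lemma 6.3. The learner of that lemma is an $\mathcal E$-learner with temperatures in $\{0,1\}$. Its regret is $O(\log N)$ in every model, and $\limsup_N\mathcal R_0(N)/\log N\le(\Lambda+\varepsilon)C^*$. Together with (6.3), this proves (i).

**Step 5: Proof of (ii).** We may assume $\Lambda'>0$. For $x>\hat x$, let
$$\chi(x)=\sup_{D>x}\frac{q_D(x)}{A(D)}.$$
Fix $x_1>\hat x$. On $[x_1,\infty)$ the supremum may be taken over all $D>x_1$. The functions involved are uniformly Lipschitz and bounded by $g(x_0,\cdot)/A(x_1)$. Hence $\chi$ is continuous and integrable there.

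Choose $\ell>\hat x$ with $\inf_{D>\ell}w(D-\ell)A(D)>\Lambda'S(\ell)$. By the equality case of (6.2), $p_\ell(\ell-)/S(\ell)>\Lambda'\chi(\ell)$. So $p_\ell/S(\ell)-\Lambda'\chi$ is bounded below by a positive constant on some interval $O=(x_1,\ell)$ with $x_1>\hat x$.

Use the construction of Lemma 2.4 with $x_*<x_1$ and $\hat x_1=\ell+1$. Add $n^{-3/2}\phi(x)\sin(nx)$ to $\Phi_1$, where $\phi\in C_c^\infty(O)$ is not identically zero. For large $n$, the strict bounds on $\Phi_1'$ persist. Thus (2.4) still defines a regular drift $\mu_1$ strictly hidden behind $\mu$.

Put $d=(\mu_1-\mu)^2/(2\sigma^2)$. Outside $O$ this function does not depend on $n$, while $\int_Od\,dx\to\infty$. We can therefore fix $n$ such that
$$\frac1{S(\ell)}\int d\,p_\ell\,dx\ \ge\ \Lambda'\int d\,\chi\,dx. \tag{6.4}$$

Take $\mathcal M=\{0,1\}$. Lemma 6.3, with reflection at $\ell$ as the exploring policy, gives a consistent learner with
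$$\limsup_N\frac{\mathcal R'_0(N)}{\log N}\le\frac{S(\ell)}{\int d\,p_\ell\,dx}.$$

Now consider a consistent activation learner. When $j_n=0$, Lemma 6.2(ii) and the definition of $\chi$ give $K_{01}(\pi_n)\le R_0(\pi_n)\int d\,\chi\,dx$. The episodes with $j_n=1$ have finite expected number by Lemma 4.2. Lemma 4.3(ii) then yields
$$\liminf_N\frac{\mathcal R_0(N)}{\log N}\ge\frac1{\int d\,\chi\,dx}.$$
Combining the last two bounds with (6.4) proves (ii). ∎

**Remark 2.** The sharpness of $\Lambda^*$ was proved with $a>b$, outside the growth condition of Liang et al. (2025). The constant $\Lambda$ itself is sharp for every $a>0$. When $a<b$, we have $S(\ell)/A(\ell)\to1$ as $\ell\to\infty$ and $w\ge1/\omega$, so $\Lambda\ge1/\omega$. Their numerical example has $\mu=0.25$, $\sigma=1$ and $\beta=a=0.1$. For it, the price of delay lies between $1/\omega\approx3.91$ and $\Lambda^*\approx4.00$.
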